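# A method for smooth convex minimax problems on a bounded set with convergence rate $O(1/N^2)$ and three function evaluations

Claude

*Autonomous unpublished manuscript*

**1.** This paper determines how many function values are needed to solve a convex minimax problem in Hilbert space at the optimal rate. For one smooth convex function with a known Lipschitz constant, Nesterov's method [1] needs none. For the maximum of $m$ such functions, or a more general convex composition, his method evaluates the vector $(f_1,\dots,f_m)$ at every iteration, that is, of order $\epsilon^{-1/2}$ times for accuracy $\epsilon$.

We show that **three** evaluations of this vector suffice, whatever the accuracy, the dimension and the number $m$. The method uses exact gradients. It must be given a bound on the diameter of the feasible set and the number $N$ of gradient computations allowed. For deterministic methods the number three cannot be lowered: uniformly in $m$, the best possible error is of order $1/N$ with one evaluation, $\ln N/N^2$ with two, and $1/N^2$ with three.

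We also find the corresponding numbers for all Hölder classes. If the rate $O(1/N^2)$ must hold for every $N$ at once, we show that the number of evaluations needed by a deterministic method is $\log_2\log_2N+O(1)$.

**2.** Let $E$ be a real Hilbert space and $Q\subset E$ a nonempty closed convex set of diameter at most $D$, where $D>0$. We study the problem of [1, §3]:

$$\min\{\varphi(x)=F(\bar f(x))\mid x\in Q\},\qquad \bar f=(f_1,\dots,f_m). \tag{1}$$

Here $F$ is convex and positively homogeneous on $\mathbb R^m$, and the $f_i$ are convex and continuous on $E$. We write $f_i'$ for the gradient, or for a fixed selection of subgradients. We assume that, for some $\nu\in[0,1]$,

$$\|f_i'(x)-f_i'(y)\|\le L^{(i)}\|x-y\|^\nu,\qquad x,y\in Q. \tag{2}$$

The smooth case of [1] is $\nu=1$. As in [1], we impose the following condition.

(∗) For each $i$, either $F$ is nondecreasing in its $i$th argument, or $f_i$ is affine and $L^{(i)}=0$.

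Then $\varphi$ is convex and has a minimizer $x^*$ on $Q$. Put

$$e(x)=\varphi(x)-\varphi(x^*),\quad \bar L=(L^{(1)},\dots,L^{(m)}),\quad H=F(\bar L),\quad \Delta=HD^{1+\nu},\quad \alpha=\frac{1+3\nu}{2}.$$

The letters $C,c$ denote positive absolute constants.

A method knows $F$ and $Q$. A *value call* at $x$ returns $\bar f(x)$. A *gradient call* returns $\bar f'(x)=(f_1'(x),\dots,f_m'(x))$ and no values. These two costs are counted separately in [1, Theorem 2]. Auxiliary problems involving only $F$, $Q$ and known affine maps are solved exactly. At least one value call is necessary, since the gradients of the components of $\max\{s-b,\,b-s\}$ do not depend on $b$.

We use one known result, the classical lower bound ([2] for $\nu=0$, [3] for $\nu>0$). Let $\dim E=\infty$, $m=1$, $F(u)=u$, and let $Q$ be a ball of diameter $D$. Then every deterministic method that computes values and gradients at $N$ points has, on some function satisfying (2), error at least

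$$c\Delta N^{-\alpha}. \tag{3}$$

Methods attaining this order, for one function or for compositions, were developed in [1, 4–7]. Those for compositions compute $\bar f$ whenever they linearize it. For $F=\max$, randomized methods that call individual components are studied in [8–10]. Values and gradients are counted separately in [8, 10]. In [8, 9] the number of full evaluations of $\bar f$ is about $\epsilon^{-2/3}$ and $\epsilon^{-1/3}$, respectively. We know of no earlier method for (1) that attains the rate $O(1/N^2)$ with a bounded number of value calls.

For $u,u'\in\mathbb R^m$, write $u\preceq u'$ if $u\le u'$ componentwise, with equality in each argument in which $F$ fails to be nondecreasing. Then $F(u)\le F(u')$. All vector inequalities below are equalities in the affine components with $L^{(i)}=0$. Denote

$$\ell_y(x)=\bar f(y)+\bar f'(y)(x-y),\qquad B_y(x)=\bar f(x)-\ell_y(x).$$

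For $x,y\in Q$, convexity and (2) give

$$0\preceq B_y(x)\preceq(\bar f'(x)-\bar f'(y))(x-y)\preceq\|x-y\|^{1+\nu}\bar L. \tag{4}$$

**3.** Missing values will be estimated by integrating gradients. With $N$ nodes, the worst-case error in integrating a monotone function is of order $1/N$ [11], which is far too large. We therefore need a quadrature whose error, even when large, is dominated by the gaps $B_y$ between $\bar f$ and its linearizations.

For a partition $P$: $0=t_0<\dots<t_d=1$ and points $a,b\in Q$, put

$$S_P(a,b)=\sum_{k=1}^d(t_k-t_{k-1})\,\bar f'(a+t_k(b-a))(b-a),$$

$$R_P(a,b)=S_P(a,b)-\bar f(b)+\bar f(a).$$

Computing $S_P$ takes one gradient call per cell.

Let $P(q)$ be the partition into $q$ equal cells. For integers $q,r\ge1$, define $P(q,r)$ as follows. It is symmetric about $1/2$, its first cell is $[0,2^{-r}]$, and each interval $[2^{-k-1},2^{-k}]$ with $1\le k<r$ is divided into $q$ equal cells. It has at most $2qr$ cells.

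**Lemma 1.** *For all $a,b,y\in Q$,*

$$0\preceq R_{P(q)}(a,b)\preceq q^{-1}\|b-a\|^{1+\nu}\bar L, \tag{5}$$

$$0\preceq R_{P(q,r)}(a,b)\preceq q^{-1}\big(B_y(a)+B_y(b)\big)+2\big(2^{-r}\|b-a\|\big)^{1+\nu}\bar L. \tag{6}$$

**Proof.** Fix $i$. Put $g(t)=f_i(a+t(b-a))$ and $g'(t)=\langle f_i'(a+t(b-a)),b-a\rangle$. By convexity, the error on a cell $[t,t']$ lies between $0$ and

$$(t'-t)(g'(t')-g'(t)). \tag{7}$$

On equal cells these bounds telescope, which gives (5). By (4), the two end cells of $P(q,r)$ contribute at most the last term of (6).

Put $G(t)=g(0)-g(t)+tg'(t)\ge0$. Since $g(t)-g(2t)\ge-tg'(2t)$, the $q$ cells of a dyadic interval $[t,2t]$ contribute at most

$$q^{-1}t\,(g'(2t)-g'(t))\le q^{-1}(G(2t)-G(t)).$$

Hence the inner cells of the left half contribute at most $q^{-1}\big(g(0)-g(\frac12)+\frac12g'(\frac12)\big)$. The bound (7) is invariant under reflection, so those of the right half contribute at most $q^{-1}\big(g(1)-g(\frac12)-\frac12g'(\frac12)\big)$.

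The sum is $q^{-1}\big(g(0)+g(1)-2g(\frac12)\big)$. This second difference is unchanged if $f_i$ is replaced by the $i$th component of $B_y$, and that component is nonnegative at the midpoint. This proves (6). ∎

The point $y$ in (6) is arbitrary. Thus one quadrature serves for all later linearizations.

**4.** The method is assembled from *stages*, which make no value calls. A stage receives a point $v\in Q$, an upper estimate $U$ of $\bar f(v)$, and a length $n=2^j\ge4$.

0\) Set $\tau=4/n$, $x_0=z_0=v$, $U_0=U$, $\beta_0=0$, and $q_l=80(l+1)(l+2)$ for $l\ge0$.

1\) Iteration $k$, for $k=0,\dots,n-1$.

a) If $k\ge1$, let $2^l$ be the largest power of two dividing $k$, and compute

$$U_k=U_{k-2^l}+S_{P(q_l,\,2l+1)}(x_{k-2^l},x_k). \tag{8}$$

b) Put

$$\begin{gathered}
y_k=(1-\tau)x_k+\tau z_k,\qquad \hat\ell_k(z)=U_k+\bar f'(y_k)(z-x_k),\\
z_{k+1}\in\operatorname{argmin}\{\tau F(\hat\ell_k(z))+\beta_k\|z-z_k\|^2\mid z\in Q\},\\
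x_{k+1}=(1-\tau)x_k+\tau z_{k+1}.
\end{gathered} \tag{9}$$

c) Put

$$\begin{gathered}
\gamma_k=F\big((\bar f'(x_{k+1})-\bar f'(y_k))(x_{k+1}-y_k)\big),\\
\beta_{k+1}=\beta_k+D^{-2}\max\{0,\ \gamma_k-\beta_k\|z_{k+1}-z_k\|^2\}.
\end{gathered} \tag{10}$$

The output is $x_n$. The minimum in (9) is attained because $Q$ is weakly compact. An exponent $l$ occurs in (8) at most $n2^{-l-1}$ times. The number of gradient calls is therefore at most

$$2n+n\sum_{l\ge0}2^{-l}q_l(2l+1)\le Cn.$$

The three sequences in (9) follow the form of acceleration in [12]. Rule (10) is a variant of the step rule in [13], and (8) is the binary scheme for partial sums of [14]. The proof compares the iterates with a moving point, as is done in online optimization [15]. What is new is the choice of this point. It is displaced from $x^*$ towards the ends of the integration segments, so that by (6) the quadrature errors are absorbed in all components at once.

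**Lemma 2.** *Let $p\in Q$, $0\le\delta\le1/40$ and $\eta\ge0$. Suppose that*

$$0\preceq U-\bar f(v)\preceq\delta\big(B_y(p)+B_y(v)\big)+\eta\bar L\quad\text{for all }y\in Q. \tag{11}$$

*Then the output of the stage satisfies*

$$e(x_n)\le\tfrac18e(v)+2\delta e(p)+2H\eta+416\,\Delta n^{-\alpha}. \tag{12}$$

**Proof.** Put $\Gamma=H(\tau D)^{1+\nu}n^{(1-\nu)/2}$. Then $H(\tau D)^{1+\nu}\le\Gamma\le16\Delta n^{-\alpha}$.

We first bound $\beta_n$. Let $d_k=\|z_{k+1}-z_k\|$. By (4), $\gamma_k\le H(\tau d_k)^{1+\nu}$, so each increment of $\beta_kD^2$ is at most $\Gamma$. Suppose that $\beta_kD^2\ge\Gamma$. If $d_k\ge D/\sqrt n$, then $\gamma_k\le\Gamma d_k^2/D^2$ and the increment is zero. Otherwise the increment is at most $\Gamma/n$. Consequently

$$\beta_nD^2\le3\Gamma. \tag{13}$$

Next we estimate the error of the model,

$$\hat\ell_k-\ell_{y_k}=U_k-\bar f(x_k)+B_{y_k}(x_k).$$

Put $k_l=2^l\lfloor k/2^l\rfloor$, so that $k_0=k$ and $k_j=0$. By (8),

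$$U_k-\bar f(x_k)=U-\bar f(v)+\sum_{l<j:\ k_l\ne k_{l+1}}R_{P(q_l,\,2l+1)}(x_{k_{l+1}},x_{k_l}).$$

Consecutive points $x_k$ are at most $\tau D$ apart, so the $l$th segment has length at most $2^l\tau D$. For this segment the last term of (6) is at most $2^{-l}(\tau D)^{1+\nu}\bar L$. Also $B_{y_k}(x_k)\preceq(\tau D)^{1+\nu}\bar L$. Writing $B=B_{y_k}$, we obtain

$$0\preceq\hat\ell_k-\ell_{y_k}\preceq\delta\big(B(p)+B(v)\big)+\sum_{l<j}\frac{B(x_{k_l})+B(x_{k_{l+1}})}{q_l}+\big(\eta+3(\tau D)^{1+\nu}\big)\bar L. \tag{14}$$

Let $W=2\sum_{l<j}q_l^{-1}\le1/40$, and define

$$u_k=(1-2\delta-W)x^*+\delta(p+v)+\sum_{l<j}\frac{x_{k_l}+x_{k_{l+1}}}{q_l}\in Q. \tag{15}$$

The map $\ell_{y_k}$ is affine, so $\ell_{y_k}(u_k)$ is the convex combination of its values at the points in (15). Each of these points other than $x^*$ appears in (14) with the same weight. Moreover $\ell_{y_k}+B=\bar f$ and $\ell_{y_k}(x^*)\preceq\bar f(x^*)$. Hence $\hat\ell_k(u_k)$ is at most the same convex combination of values of $\bar f$, plus the last term of (14).

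Put $\hat e=\max_{0\le k\le n}e(x_k)$. Applying the sublinear function $F$, and using $v=x_0$ and $\delta+W\le1/20$, we get

$$F(\hat\ell_k(u_k))-\varphi(x^*)\le b,\qquad b=\delta e(p)+\hat e/20+H\eta+3\Gamma. \tag{16}$$

For fixed $l$, the index $k_l$ is nondecreasing in $k$. So the path $k\mapsto x_{k_l}$ has length at most $n\tau D=4D$. With $u_n=u_{n-1}$, it follows that

$$\sum_{k<n}\|u_{k+1}-u_k\|\le4DW\le D/10. \tag{17}$$

Now consider one iteration. By convexity and the left inequality in (14),

$$\ell_{y_k}(x_{k+1})\preceq(1-\tau)\bar f(x_k)+\tau\hat\ell_k(z_{k+1}).$$

Together with (4), this gives

$$\varphi(x_{k+1})\le(1-\tau)\varphi(x_k)+\tau F(\hat\ell_k(z_{k+1}))+\gamma_k.$$

The optimality of $z_{k+1}$ in (9) gives

$$\tau F(\hat\ell_k(z_{k+1}))+\beta_kd_k^2\le\tau F(\hat\ell_k(u_k))+\beta_k\|u_k-z_k\|^2-\beta_k\|u_k-z_{k+1}\|^2.$$

Combining these with (10) and (16), we find

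$$e(x_{k+1})+\beta_k\|u_k-z_{k+1}\|^2\le(1-\tau)e(x_k)+\beta_k\|u_k-z_k\|^2+\tau b+(\beta_{k+1}-\beta_k)D^2.$$

Put $V_k=e(x_k)+\beta_k\|u_k-z_k\|^2$. All the distances involved are at most $D$, so

$$V_{k+1}\le(1-\tau)V_k+\tau(b+\beta_nD^2)+2(\beta_{k+1}-\beta_k)D^2+2\beta_nD\|u_{k+1}-u_k\|.$$

Since $V_0=e(v)$, inequalities (13) and (17) yield, for $0\le k\le n$,

$$e(x_k)\le(1-\tau)^ke(v)+b+3.2\,\beta_nD^2\le(1-\tau)^ke(v)+\hat e/20+b',$$

where $b'=\delta e(p)+H\eta+13\Gamma$. Taking the maximum over $k$ gives $\hat e\le\frac{20}{19}(e(v)+b')$. Taking $k=n$ then gives

$$e(x_n)\le\big(\exp(-4)+\tfrac1{19}\big)e(v)+\tfrac{20}{19}b'\le\tfrac18e(v)+2b'.\qquad∎$$

The same proof applies when the stage is run on a closed convex subset $Q'\subset Q$ containing $v$, with $D$ replaced by a bound on the diameter of $Q'$. One only has to check that the points (15) lie in $Q'$.

**5.** We now describe the whole method. The point $p$ of the latest value call is called the *anchor*.

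0\) Choose $p_0\in Q$, and make a value call and a gradient call there. Find

$$v_1\in\operatorname{argmin}\{F(\ell_{p_0}(x))\mid x\in Q\}.$$

1\) Step $j$, for $j\ge2$.

a) If only one value call has been made, take $P=P(2^j)$. Otherwise take $P=P(40\lceil2^j/j\rceil,\,j)$. Compute

$$U=\bar f(p)+S_P(p,v_{j-1}).$$

b) Let $v_j$ be the output of the stage with input $v_{j-1}$, $U$ and $n=2^j$.

A *pass* consists of steps $2,\dots,J$. The method with $M$ value calls makes $M$ passes, each starting from $v_1$. Between passes it makes a value call at the point $v_J$ just found. It returns the last point of the last pass. Neither $\nu$ nor $\bar L$ is used.

Put

$$\varepsilon_1(N)=\frac1N,\qquad\varepsilon_2(N)=\frac{\ln N}{N^2},\qquad\varepsilon_M(N)=0\quad(M\ge3).$$

**Theorem 1.** *Let problem (1) satisfy the assumptions of Section 2, let $N\ge2$, and let $M\in\{1,2,3\}$. For a suitable $J$ depending only on $N$:*

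1) *the method makes at most $M$ value calls and $N$ gradient calls, and solves at most $N$ auxiliary problems;*

2) *it returns a point $x\in Q$ with*

$$e(x)\le C\Delta\big(N^{-\alpha}+\varepsilon_M(N)\big). \tag{18}$$

*In particular, for $\nu=1$, three value calls give $e(x)\le CF(\bar L)D^2/N^2$.*

**Proof.** By (4),

$$\varphi(v_1)\le F(\ell_{p_0}(v_1))+\Delta\le F(\ell_{p_0}(x^*))+\Delta\le\varphi(x^*)+\Delta.$$

Step $j$ takes at most $C2^j$ gradient calls. Choose the largest $J$ for which step 0) and three passes fit within $N$ calls. For small $N$ this is $J=1$, and the passes are empty. Then $cN\le2^J\le N$, and assertion 1) holds.

Lemma 1 supplies hypothesis (11). For the uniform partition, $\delta=0$ and $\eta=2^{-j}D^{1+\nu}$. For the other partition, $\delta\le j2^{-j}/40$ and $\eta=2(2^{-j}D)^{1+\nu}$. Since $1+\nu\ge\alpha$, Lemma 2 gives

$$e(v_j)\le\tfrac18e(v_{j-1})+420\,\Delta2^{-\alpha j}+\xi_j. \tag{19}$$

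Here $\xi_j=2\Delta2^{-j}$ for the uniform partition, and $\xi_j=j2^{-j}e(p)/20$ for the other.

Within a pass, $8^{j-J}\xi_j\le4^{j-J}\xi_J$. Since $\alpha\le2$, iterating (19) gives

$$e(v_J)\le848\,\Delta2^{-\alpha J}+2\xi_J. \tag{20}$$

Thus the first pass has error at most $C\Delta(N^{-\alpha}+N^{-1})$. Each later pass has error at most $C\Delta N^{-\alpha}+C(\ln N/N)\,e(p)$. The second and third passes therefore have errors at most

$$C\Delta\Big(N^{-\alpha}+\frac{\ln N}{N^2}\Big)\quad\text{and}\quad C\Delta\Big(N^{-\alpha}+\frac{\ln^2N}{N^3}\Big).$$

Finally, $\ln^2N/N^3\le N^{-2}\le N^{-\alpha}$. ∎

If $N$ is not known in advance, we use one infinite pass. We make a value call at $v_j$ whenever $j$ is one of the numbers $i_t=2^t+t+3$, $t\ge2$. The current answer is the latest point $v_j$.

**Theorem 2.** *Under the assumptions of Section 2, for every $N\ge2$, the answer of this method after $N$ gradient calls has error at most $C\Delta N^{-\alpha}$. By then it has made at most $1+\log_2\log_2N$ value calls.*

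**Proof.** We show by induction that $e(v_j)\le3000\,\Delta2^{-\alpha j}$. For $j\le i_2=9$ this follows from (20).

Let $i_t<j\le i_{t+1}$. We have $2i_t-i_{t+1}=t+2\ge\log_2i_{t+1}$, so $j+\log_2j\le2i_t$. Hence $j2^{-j}\le4^{-(j-i_t)}\le2^{-\alpha(j-i_t)}$. The anchor is $v_{i_t}$, and (19) gives

$$e(v_j)\le(1500+420+150)\,\Delta2^{-\alpha j}.$$

This completes the induction. If $v_j$ is the current answer, then $cN\le2^j\le N$, and at most $1+\log_2j$ value calls have been made. ∎

The method can also be restarted, as in [1], under the growth condition

$$e(x)\ge\tfrac12\mu\|x-x^*\|^2,\qquad x\in Q. \tag{21}$$

**Theorem 3.** *Let the assumptions of Section 2 hold with $\nu=1$. Suppose that (21) holds, that $H$ and $\mu$ are known, and that $\kappa=H/\mu\ge2$. For every integer $T\ge1$, the error $2^{-T}HD^2$ can be reached with at most $C\sqrt\kappa\,T$ gradient calls and $2+4T/\log_2\kappa$ value calls.*

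**Proof.** Let $n=2^j$ be the least power of two with $n\ge256\sqrt\kappa$. Put $\Delta_t=2^{-t}HD^2$, $R_t=(2\Delta_t/\mu)^{1/2}$ and $w_0=v_1$. For $t=0,\dots,T-1$, proceed as follows.

a) If $\lceil j/2\rceil$ divides $t$, make a value call at $w_t$.

b) Compute $U=\bar f(p)+S_P(p,w_t)$ with $P=P(40\lceil\sqrt n\rceil,\,2j)$.

c) Obtain $w_{t+1}$ by a stage of length $n$ from $w_t$, run on the set $Q_t=\{x\in Q\mid\|x-w_t\|\le2R_t\}$ with diameter bound $4R_t$.

Each round takes at most $Cn$ gradient calls, and $j/2\ge\frac14\log_2\kappa$. This gives the stated counts.

We prove $e(w_t)\le\Delta_t$ by induction. The anchor is a point $w_{t'}$ with $2^{t-t'}\le\sqrt n$. Hence $e(p)\le\sqrt n\,\Delta_t$, and (21) gives $\|p-w_t\|\le2\sqrt nR_t$. By (6), hypothesis (11) holds with $\delta\le1/(40\sqrt n)$ and $\eta\le(4R_t)^2/n^2$. The points (15) lie in $Q_t$, because

$$\|u_k-w_t\|\le R_t+2\delta\sqrt nR_t+2WR_t\le2R_t.$$

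Lemma 2 now gives

$$e(w_{t+1})\le\Big(\frac18+\frac1{20}+\frac{418\cdot32\,\kappa}{n^2}\Big)\Delta_t\le\frac{\Delta_t}2.\qquad∎$$

**6.** We turn to lower bounds, beginning with the need for a third value call. In Sections 6 and 7, methods are deterministic and may make calls anywhere in $E$. The examples have $F=\max$, and $Q$ is the ball of radius 2 about the origin, so $D=4$. Their components have Lipschitz gradients on the whole space. The examples are finite-dimensional and extend to larger spaces by orthogonal projection. Other values of $H$ and $D$ are obtained by scaling.

We use the standard fooling functions of quadrature theory [16]. Let $I$ be an interval, and let $Z\subset\mathbb R$ be a finite set with at most $N$ points in the interior of $I$. The function $t\mapsto\operatorname{dist}(t,Z\cup(\mathbb R\setminus I))$ is 1-Lipschitz and at most $|I|/2$. By the Cauchy–Schwarz inequality, its integral is at least $|I|^2/(4(N+1))$.

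Taking a multiple of a primitive, we obtain, for any $h$ with

$$|h|\le\frac{|I|^2}{4(N+1)}, \tag{22}$$

a monotone function equal to $0$ on a prescribed side of $I$ and to $h$ on the other side. Its derivative is 1-Lipschitz, is bounded by $|I|/2$, and vanishes on $Z$ and outside $I$. We call it a *hidden step of height $h$ across $I$*. It vanishes on the left unless stated otherwise. The set $Z$ always consists of the arguments that this function receives at the gradient calls made so far. Thus adding a hidden step changes none of their answers.

**Theorem 4.** *Let $N\ge4$. For every deterministic method with at most $N$ gradient calls and two value calls, there is a problem (1) with $\nu=1$, $F=\max$ and $m\le2\sqrt N+3$ on which its error is at least $cHD^2\ln N/N^2$.*

**Proof.** Put

$$K=\lfloor\log_4N\rfloor,\qquad d=2^K,\qquad\zeta=\frac1{4(N+1)},\qquad\gamma=\frac{\zeta}{3K}.$$

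Let $a_0,\dots,a_d\in\mathbb R^d$ be unit vectors forming a regular simplex. Thus $\sum_ia_i=0$ and $\langle a_i,a_k\rangle=-1/d$ for $i\ne k$.

Let $\psi$ be the $C^1$ function that vanishes on $[1,\infty)$, has $\psi''=4^j$ on $I_j=[2^{-j},2^{1-j}]$ for $j=1,\dots,K$, and has $\psi''=0$ elsewhere. It is convex and nonnegative, and

$$\psi(-1/d)=\int(t+1/d)\,\psi''(t)\,dt\le3K. \tag{23}$$

For $(s,x,y)\in\mathbb R\times\mathbb R^d\times\mathbb R$, consider

$$g(s,x)=2|s-\sigma|+s^2-1+\max_{0\le i\le d}\{\rho_i(s)+\gamma\psi_i(\langle a_i,x\rangle)\},$$

$$\varphi(s,x,y)=\max\{y,\ 2g(s,x)-y\}.$$

Here $\sigma=\pm1$. Each $\rho_i$ will be a sum of at most two hidden steps across subintervals of $[-1,1]$. Each $\psi_i$ will satisfy $0\le\psi_i''\le2\cdot4^K$ almost everywhere. After expanding the absolute value, $\varphi$ is the maximum of $2d+3$ convex functions with 8-Lipschitz gradients. So we may take $H=8$.

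Since $\rho_i'(\sigma)=0$, each convex function $2|s-\sigma|+s^2+\rho_i(s)$ is minimal at $s=\sigma$. Therefore

$$g^*:=\min g=\min_x\max_i\{\rho_i(\sigma)+\gamma\psi_i(\langle a_i,x\rangle)\},\qquad\varphi(s,x,y)\ge g^*+|y-g^*|. \tag{24}$$

We construct two problems with the same answers to all calls and different values of $g^*$. We may assume that the method makes exactly two value calls.

Begin with $\rho_i=0$ and $\psi_i=\psi$ for all $i$. The gradients of the components do not depend on $\sigma$. When the first value point $(s_1,x_1,y_1)$ is named, choose $\sigma$ so that $\sigma s_1\le0$. By symmetry, suppose that $\sigma=1$ and $s_1\le0$.

When the second value point $(s_2,x_2,y_2)$ is named, fix an index $i$ with $\langle a_i,x_2\rangle\le0$. One exists because the $a_i$ sum to zero. Let $\rho_i$ be a hidden step of height $\zeta$ across $[0,1]$. This changes no earlier answer. Call the resulting problem A, and complete the run on it.

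In (24), the $i$th term is at least $\zeta$, with equality at $x=a_i$. By (23), all other terms at $a_i$ are at most $3K\gamma=\zeta$. Thus $g_A^*=\zeta$.

Problem B is obtained from A by adding steps hidden from all gradient calls of this run. There are two cases.

a) Let $s_2\le1/2$. Add to $\rho_i$ a hidden step of height $\zeta/4$ across $[1/2,1]$. It vanishes at $s_1$ and $s_2$, so no answer changes. As above, $g_B^*=\zeta+\zeta/4$.

b) Let $s_2>1/2$. Let $N_j$ be the number of gradient calls for which $\langle a_i,x\rangle$ is interior to $I_j$. Let $\omega_j$ be a hidden step of height $4^{-j}/(4(N_j+1))$ across $I_j$. Put

$$\omega=\sum_{j=1}^K4^j\omega_j,\qquad\psi_i=\psi+\omega.$$

Since $|\omega''|\le\psi''$ almost everywhere, $\psi_i$ is admissible. It is convex and constant on $[1,\infty)$, so its minimum is

$$\Omega=\omega(1)=\sum_{j=1}^K\frac1{4(N_j+1)},\qquad\frac{K^2}{4(N+K)}\le\Omega\le\frac K4.$$

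The lower bound follows from $\sum_jN_j\le N$.

The answer to the second value call is unchanged, because $\langle a_i,x_2\rangle\le0$. At the first value point, the $i$th term has increased by $h=\gamma\omega(\langle a_i,x_1\rangle)\in[0,\zeta/12]$. To cancel this, add to $\rho_i$ a hidden step across $[0,1/2]$ that vanishes on the right and equals $-h$ on the left. This is allowed by (22), and the step vanishes at $s_2$ and at $1$. Now all answers agree with those for A, and $g_B^*=\zeta+\gamma\Omega$.

In both cases,

$$g_B^*-g_A^*\ge\frac{K}{48(N+1)(N+K)}\ge c\,\frac{\ln N}{N^2}.$$

In each problem, the minimum of $\varphi$ equals $g^*$ and is attained at $(1,a_i,g^*)\in Q$. The method returns the same coordinate $y$ for A and B. By (24), its error on one of them is at least $(g_B^*-g_A^*)/2$. ∎

**7.** The next construction limits the gain from each successive value call.

**Theorem 5.** *The following assertions hold for deterministic methods on problems (1) with $\nu=1$ and $F=\max$, even when (21) holds with $H/\mu=2$.*

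1) *A method with at most $N\ge1$ gradient calls and $M\ge1$ value calls has, on some problem with $m=2^{M+1}$, error at least*

$$2^{-7}HD^2\,\big[64(M+1)^2(N+1)\big]^{-M}. \tag{25}$$

2) *Suppose that, on every problem and for every $N$, the answer of a method after $N$ gradient calls has error at most $AHD^2/N^2$, where $A\ge1$. Then for every $N\ge2$ there is a problem on which it makes at least $\log_2\log_2N-C_A$ value calls before giving that answer. The constant $C_A$ depends only on $A$.*

**Proof.** Given positive integers $N_1,\dots,N_M$, put

$$r_1=1,\qquad r_{j+1}^2=\frac{r_j^2}{64(j+1)^2(N_j+1)}.$$

On $\mathbb R^{M+1}$ consider

$$\varphi(s)=\tfrac12\|s\|^2+\sum_{j=1}^{M+1}\max\{2r_js_j,\ \rho_{j-1}(s_{j-1})-2r_js_j\}.$$

Here $\rho_0$ is a constant. For $j\ge1$, the derivative $\rho_j'$ is 1-Lipschitz and $|\rho_j'|\le r_j/2$. Expanding the sum writes $\varphi$ as the maximum of $2^{M+1}$ convex functions with 2-Lipschitz gradients. Thus $H=2$ and $HD^2=32$.

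Define $\theta$ recursively by $4r_j\theta_j=\rho_{j-1}(\theta_{j-1})$. We shall always have $0\le\theta_j\le r_j$, so $\theta\in Q$. The $j$th maximum equals $2r_j\theta_j$ at $\theta$. At any $s$ it is at least

$$2r_j\theta_j+2r_j|s_j-\theta_j|-\tfrac12r_{j-1}|s_{j-1}-\theta_{j-1}|,$$

where the last term is absent for $j=1$. Also,

$$\tfrac12s_j^2-\tfrac12\theta_j^2\ge-r_j|s_j-\theta_j|+\tfrac12(s_j-\theta_j)^2.$$

Summing over $j$, we obtain

$$\varphi(s)-\varphi(\theta)\ge\tfrac12\sum_jr_j|s_j-\theta_j|+\tfrac12\|s-\theta\|^2. \tag{26}$$

So $\theta$ is the minimizer, and (21) holds with $\mu=1$.

After $j\le M$ value calls we maintain the following state. The functions $\rho_0,\dots,\rho_{j-1}$ are fixed, and the remaining ones are zero. If $j\ge1$, the $j$th coordinates of all value points are at distance at least $d_j=r_j/(2(j+1))$ from $\theta_j$.

We claim that, in this state, $\theta_{j+1}$ can be given any value in $[0,r_{j+1}]$ without changing an earlier answer, provided that $j=0$ or at most $N_j$ gradient calls have been made. For $j=0$, it suffices to choose the constant $\rho_0$. For $j\ge1$, let $\rho_j$ be a hidden step of height $4r_{j+1}\theta_{j+1}$ across $[\theta_j-d_j,\theta_j]$, minus one of the same height across $[\theta_j,\theta_j+d_j]$. This function vanishes at all value points. The height satisfies (22), because $4r_{j+1}^2=d_j^2/(4(N_j+1))$. This proves the claim.

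We use this freedom in one of two ways.

a) Suppose the method names its next value point. The $(j+1)$th coordinates of the $j+1$ value points cut $[0,r_{j+1}]$ into at most $j+2$ intervals. Take $\theta_{j+1}$ to be the midpoint of a longest one. This gives the next state.

b) Suppose the method gives an answer $s$ and we end the construction. Take $\theta_{j+1}$ to be whichever of $0$ and $r_{j+1}$ is farther from $s_{j+1}$. By (26), the error is at least $r_{j+1}^2/4$.

For assertion 1), take all $N_j=N$. The error is at least $r_{M+1}^2/4$, which gives (25).

For assertion 2), take $N_0=\lceil12\sqrt A\rceil$ and $N_j=\lceil2^{15}A(j+1)^2/r_j^2\rceil$ for $j\ge1$. This sequence is increasing and does not depend on $M$. It satisfies

$$r_{j+1}^2/4>32A/N_j^2,\qquad j\ge0.$$

By induction on $j$, the method must make its $(j+1)$th value call before giving the answer that follows $N_j$ gradient calls. Otherwise b) would violate its guarantee.

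Put $b_j=\log_2r_j^{-2}$. Then $b_1=0$ and

$$b_{j+1}\le2b_j+\log_2\big(2^{22}A(j+1)^4\big).$$

Hence $2^{-j}b_j$ is bounded in terms of $A$. Since $\log_2N_j\le b_{j+1}$ for $j\ge1$, we get $\log_2\log_2N_j\le j+C_A$.

For $N\ge N_1$, choose $M$ with $N_M\le N<N_{M+1}$. The method makes at least $M+1\ge\log_2\log_2N-C_A$ value calls. For $N<N_1$, the assertion holds after increasing $C_A$. ∎

For $\nu=1$, the number of value calls in Theorem 2 is therefore optimal up to an additive constant.

By (25), guaranteeing the error $2^{-T}HD^2$ under (21) requires

$$M\log_2\big[64(M+1)^2(N+1)\big]\ge T-7.$$

If $N\le C\sqrt\kappa\,T$ and $T\ge14$, this gives $M\ge cT/\ln(\kappa T)$. So, among deterministic methods with that many gradient calls, the number of value calls in Theorem 3 is of optimal order for $14\le T\le\kappa$.

**8.** We can now state the complete answer. Let $\dim E=\infty$. Denote by $\mathcal E_\nu(N,M)$ the least error that a deterministic method with $N$ gradient calls and $M$ value calls can guarantee on all problems of Section 2 with $H\le1$ and $D=1$, for arbitrary $m$.

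**Theorem 6.** *For $0\le\nu\le1$, $N\ge4$ and $1\le M\le N$,*

$$c\big(N^{-\alpha}+\varepsilon_M(N)\big)\le\mathcal E_\nu(N,M)\le C\big(N^{-\alpha}+\varepsilon_M(N)\big).$$

*Consequently, the least number of value calls with which a deterministic method attains the optimal order $N^{-(1+3\nu)/2}$ is*

$$1\ \text{ for }\ 0\le\nu\le\tfrac13,\qquad2\ \text{ for }\ \tfrac13<\nu<1,\qquad3\ \text{ for }\ \nu=1.$$

**Proof.** The upper bound is Theorem 1. The lower bound $cN^{-\alpha}$ follows from (3), since the method uses at most $2N$ points. An $L$-Lipschitz gradient satisfies (2) on $Q$ with constant $LD^{1-\nu}$. Hence Theorem 5 with $M=1$, and Theorem 4 with $M=2$, give the lower bound $c\varepsilon_M(N)$ for every $\nu$. Finally, $\varepsilon_1(N)=O(N^{-\alpha})$ exactly when $\nu\le1/3$, and $\varepsilon_2(N)=O(N^{-\alpha})$ exactly when $\nu<1$. ∎

We end with two special cases of Theorem 1. In both, $Q$ has known diameter bound $D$, and the functions are convex with $L$-Lipschitz gradients.

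a) *Systems of inequalities.* Suppose that the system $f_i(x)\le0$, $i=1,\dots,m$, has a solution in $Q$, and take $F=\max$. After three evaluations of the left-hand sides and $N$ gradient calls, every inequality is satisfied to within $CLD^2/N^2$.

b) *Convex programming.* Suppose that the problem $\min\{f_0(x)\mid x\in Q,\ f_i(x)\le0\}$ has a Lagrange multiplier $\lambda^*$, and that a number $\rho\ge\|\lambda^*\|_1+1$ is known. Take $F(u)=u_0+\rho\max\{0,u_1,\dots,u_m\}$. Then $e(x)$ bounds both the excess of $f_0(x)$ over the optimal value and the violation of every constraint. Three value calls and $N$ gradient calls make both at most $C(1+\rho)LD^2/N^2$.

These are results about information. The absolute constants are large and have not been optimized. We have not determined the effect of randomization, or whether two value calls suffice for $\nu=1$ when the constant may depend on $m$.

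**Literature**

1. Nesterov Yu. E. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Dokl. Akad. Nauk SSSR 269 (1983), 543–547.
2. Nemirovsky A. S., Yudin D. B. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.
3. Guzmán C., Nemirovski A. On lower complexity bounds for large-scale smooth convex optimization. J. Complexity 31 (2015), 1–14.
4. Nemirovskii A. S., Nesterov Yu. E. Optimal methods of smooth convex minimization. USSR Comput. Math. Math. Phys. 25, no. 2 (1985), 21–30.
5. Lan G. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. Math. Program. 149 (2015), 1–45.
6. Nesterov Yu. Universal gradient methods for convex optimization problems. Math. Program. 152 (2015), 381–404.
7. Doikov N., Nesterov Yu. High-order optimization methods for fully composite problems. SIAM J. Optim. 32 (2022), 2402–2427.
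8. Carmon Y., Jambulapati A., Jin Y., Sidford A. Thinking inside the ball: near-optimal minimization of the maximal loss. arXiv:2105.01778.
9. Carmon Y., Jambulapati A., Jin Y., Sidford A. A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions. arXiv:2311.10886.
10. Gladin E., Popova A., Babinskii G. Sampled-max subgradient method for convex finite-max optimization. arXiv:2609.32872.
11. Kiefer J. Optimum sequential search and approximation methods under minimum regularity assumptions. J. Soc. Indust. Appl. Math. 5 (1957), 105–136.
12. Auslender A., Teboulle M. Interior gradient and proximal methods for convex and conic optimization. SIAM J. Optim. 16 (2006), 697–725.
13. Rodomanov A., Kavis A., Wu Y., Antonakopoulos K., Cevher V. Universal gradient methods for stochastic convex optimization. Proc. ICML, 2024.
14. Fenwick P. M. A new data structure for cumulative frequency tables. Software: Practice and Experience 24 (1994), 327–336.
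15. Zinkevich M. Online convex programming and generalized infinitesimal gradient ascent. Proc. ICML, 2003.
16. Bakhvalov N. S. On the approximate calculation of multiple integrals. Vestnik Moskov. Univ., no. 4 (1959), 3–18.
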